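# Three Training Tasks Are Necessary and Sufficient for Block-Structured Softmax Attention to Learn Compositional Bijections In Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) lets a transformer solve tasks absent from its training data. We determine how many distinct training tasks this takes when a task consists of $K$ bijections between sets of $M$ centered patterns, and the model is one $H$-head softmax attention layer trained by SGD from Gaussian initialization. In the block-structured layer, scores read inputs and values read labels, both through full matrices. For this layer, with $K,H$ fixed and $M$ large, the threshold is three. With small initialization and polynomial training time and prompt length, three random tasks give arbitrarily small error on each of the $(M!)^K$ tasks. The failure probability is at most $K2^{-H}$ plus an arbitrarily small constant. After training on any two tasks, the expected improvement over the zero predictor on a random task is $O(1/M)$. The $M$ cyclic shifts fail in the same way, although they display every input–output pair. When the zero blocks are trained as well, a number of random tasks that depends on accuracy and confidence but not on $M$ still suffices, for step sizes that keep the softmax nearly linear.

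## 1 Introduction

A model that learns in context reads a mapping from the examples in its prompt and applies it to a query (Garg et al., 2022). Whether training produces this ability depends on the number of distinct tasks in the training data. With too few, transformers fit those tasks and fail on others (Raventós et al., 2023).

Existing estimates of the required number typically grow with the problem. For linear attention on isotropic regression, the transition occurs when the number of tasks is proportional to the dimension (Lu et al., 2024). For softmax attention on pairs of bijections between $M$ patterns, Anonymous (2027) proves that $M$ tasks suffice for all $(M!)^2$. That result assumes *correspondence coverage*: each input–output pair of a component occurs in some training task.

However, that analysis restricts each value block to a multiple of the identity, and it initializes attention to favor examples that match the query. With such values, the loss does not depend on the task at all. The choice of tasks matters only when the model must discover matching and copying for itself. This leads to our question: *How many tasks, and which ones, make gradient training from a random start produce a general in-context algorithm?*

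### 1.1 Our Contributions

We study one attention layer on noiseless, centered patterns, with fixed numbers of components and heads.

- **Three random tasks suffice.** For the block-structured layer, a spectral gap of the training set implies that SGD from small Gaussian initialization generalizes to every task. The result covers equal attention and value step sizes, where the softmax becomes strongly nonlinear. Three random tasks have a constant gap, so training time and prompt length are polynomial in $M$.
- **Two tasks never suffice, and coverage can fail.** A symmetry of the training set limits generalization from Gaussian initialization, for any number of heads and any training time. The bound applies to every pair of tasks and to the $M$ cyclic shifts proposed by Anonymous (2027).
- **Independence of $M$ without zero blocks.** When scores may read labels and values may read inputs, the layer can memorize associations. In the nearly linear regime, $\mathrm{poly}(1/\epsilon,1/\delta)$ random tasks still give error $\epsilon$ on every task with probability $1-\delta$, for all large $M$.

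Table 1: Results on the training tasks needed for ICL.

| Work | Softmax | SGD analysis | Unrestricted label-value block | Training tasks |
|---|---|---|---|---|
| Lu et al. (2024) | × | × | scalar labels | proportional to dimension |
| Cole et al. (2024) | × | × | ✓ | a trivial centralizer suffices |
| Anonymous (2027) | ✓ | structured start | × | $M$ suffice |
| Theorems 1 and 2 | ✓ | Gaussian start | ✓ | 3 suffice, 2 do not |

### 1.2 Other Related Works

**Task diversity.** The closest earlier idea is the centralizer criterion of Cole et al. (2024), which concerns risk minimizers of linear attention on linear systems. Our condition is a quantitative relative of theirs. We show that it governs the training of softmax attention, and we obtain a sharp count. Abedsoltan et al. (2025) and Kwon et al. (2026) study task generalization for autoregressive compositions and low-dimensional subspaces.

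**Symmetry and training dynamics.** Musat et al. (2026) and D'Angelo et al. (2026) simplify transformer dynamics for data that are invariant under token relabeling. Three fixed tasks lack this invariance, so we must prove that symmetric weights emerge. Viewing small initialization as a power method follows Stöger & Soltanolkotabi (2021). Lower bounds from the equivariance of an algorithm follow Ng (2004) and Abbe & Boix-Adserà (2022).

**Random permutations.** We use norm estimates of Bordenave & Collins (2019; 2023) and the trace method of Broder & Shamir (1987).

## 2 Problem Formulation

A task $g$ maps an input $x\in\mathbb R^d$ to the label $P_gx$. A prompt contains $L$ examples $(x_\ell,y_\ell=P_gx_\ell)$ and a query $x_q$. All inputs are independent.

**Multi-head attention model.** With $d\times d$ matrices $\Psi=(W_h,V_h,Y_h,U_h)_{h\le H}$, the prediction is

$$F(\Psi)=\frac M\kappa\sum_{h=1}^H\sum_{\ell=1}^L\operatorname{softmax}_\ell\!\Big(\frac\kappa M\,(x_\ell^\top W_h+y_\ell^\top Y_h)x_q\Big)\,(V_hy_\ell+U_hx_\ell).\tag{1}$$

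This is the *unrestricted layer* on tokens $(x_\ell,y_\ell)$ with query token $(x_q,0)$. The *block-structured layer* fixes $Y_h=U_h=0$. The gain $\kappa>0$ is a hyperparameter.

**Training.** Fix tasks $g^1,\dots,g^m$, with matrices $P_1,\dots,P_m$. Each SGD step draws $B$ fresh prompts, each from a uniformly chosen training task. It then takes a step of size $\eta$ on the average of $\frac12\|F-y_q\|^2$, where $y_q$ is the query's label. We write $\Psi_N$ for the $N$th iterate.

**ICL generalization.** The risk on task $g$ at prompt length $L$ is

$$\mathcal R_L(\Psi;g)=d^{-1}\,\mathbb E\|F(\Psi)-P_gx_q\|^2 .$$

Its average over all tasks is $\overline{\mathcal R}_L(\Psi)$. The zero predictor has risk $1$.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) Training finds what the tasks have in common.** Near the origin, the block-structured layer runs a power method for the map $X\mapsto\frac1m\sum_jP_jXP_j^\top$. For three random tasks, the only leading directions are the identities of the components. These directions implement matching and copying, which solves every task.

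**(I2) Symmetry makes the lookup rule ambiguous.** On cyclic shifts, one can look up pattern $i+s$ and shift its label back by $s$. Every offset $s$ fits the data, and a random start favors none of them. Only $s=0$ generalizes. Any two tasks have a comparable ambiguity.

**(I3) Memorization receives a weak signal.** In the unrestricted layer, the extra blocks are driven by the mean task matrix. For random tasks its norm is $O(m^{-1/2})$, however large $M$ is.

### 3.2 Data Model and Parameterization

**Data and tasks.** Let $M\ge3$ and $\mathcal E_0=\mathbf 1^\perp\subset\mathbb R^M$. The patterns are $\mu_a=\sqrt M(e_a-\mathbf 1/M)$. An input is $x=(\mu_{a_1},\dots,\mu_{a_K})\in\mathcal E_0^K$ with independent uniform indices, and $x^k$ denotes its $k$th component. Thus

$$d=K(M-1),\qquad \|x\|^2=d,\qquad \mathbb Ex=0,\qquad \mathbb Exx^\top=I .$$

A task is $g=(g_1,\dots,g_K)\in S_M^K$. Its orthogonal matrix $P_g$ sends $x$ to $(\mu_{g_k(a_k)})_k$.

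This is the model of Anonymous (2027) with $K$ components, centered patterns and no perturbation patterns. For patterns of unit scale, the effective matrices in (1) are $\kappa W_h$ and $(M/\kappa)V_h$. The ratio of attention to value step size is therefore $\kappa^4/M^2$, and $\kappa=\sqrt M$ is ordinary SGD.

**Initialization.** All trained entries are independent $\mathcal N(0,\sigma^2)$. For $H\ge2$ we also allow *mirrored* initialization, in which head 2 starts at the negative of head 1. Both are invariant under rotations, so neither reveals the patterns or the components.

Let $\Pi_k$ project onto component $k$, and let $\mathcal D=\operatorname{span}(\Pi_1,\dots,\Pi_K)$. Write $\mathbb E_j$ for the average over training tasks.

**Condition 1 (Spectral gap).** *The map $\Phi(X)=\mathbb E_jP_jXP_j^\top$ satisfies*

$$\lambda:=\max\{\|\Phi(X)\|_F:\ X\perp\mathcal D,\ \|X\|_F=1\}<1 .$$

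**Remark 1.** Let $\Gamma$ be the group generated by the ratios $(g^1)^{-1}g^j$. We have $\|\Phi(X)\|_F=\|X\|_F$ exactly when $X$ commutes with $\Gamma$. By Burnside's lemma, Condition 1 therefore holds exactly when $\Gamma$ is 2-transitive on each component and transitive on the product of any two different components.

### 3.3 Formal Theoretical Results

All constants depend only on $K$ and $H$. Let $\epsilon,\delta\in(0,\frac12)$ and $Q=M/(\epsilon\delta)$.

**Theorem 1 (Convergence and generalization to every task).** *There are constants $C_1,C_2\ge2C_1,C_3$ with the following property. Train the block-structured layer on tasks satisfying Condition 1, with*

$$1\le\kappa\le\sqrt M,\qquad \sigma\le Q^{-C_2/(1-\lambda)},\qquad L,\ \eta^{-1}\ge\sigma^{-C_3},\qquad B\ge\sigma^{-C_3}\log(1/\eta).$$

*With probability at least $1-\delta-K2^{-H}$, or $1-\delta$ under mirrored initialization, the following hold for every $N$ with*

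$$Q^{C_1}\le N\eta-\log(1/\sigma)\le\sigma^{-(1-\lambda)/2}.$$

*(i)* ***Generalization.*** *$\mathcal R_L(\Psi_N;g)\le\epsilon$ for every $g\in S_M^K$.*

*(ii)* ***Learned structure.*** *Every $W_h$ and $V_h$ is within Frobenius distance $Q^{-2}$ of $\mathcal D$.*

*(iii)* ***Short test prompts.*** *If $\kappa=M^{1/4}$, then (i) holds at every test length $L'\ge C_3M\log^2(Q)/\epsilon$.*

**Corollary 1 (Three tasks suffice).** *Three independent uniform tasks satisfy $\lambda\le2\sqrt2/3+o(1)<0.95$ with probability tending to one as $M\to\infty$. Theorem 1 then applies with $\sigma^{-1},\eta^{-1},L,B,N$ all polynomial in $Q$.*

**Remark 2.** Three tasks display at most $3M$ of the $M^2$ correspondences in a component. A typical test task consists almost entirely of pairs that never occurred in training.

Let $\operatorname{fix}(s)$ count the fixed points of a permutation $s$.

**Theorem 2 (Symmetric training sets fail).** *Let $Z\le S_M^K$ be a subgroup that commutes with every ratio $(g^1)^{-1}g^j$. For either layer, either initialization, all $H,\kappa,\sigma,\eta,L,B,N$, and every test length $L'$,*

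$$\mathbb E\big(1-\overline{\mathcal R}_{L'}(\Psi_N)\big)_+\le\varrho(Z):=\frac1K\sum_{k=1}^K\frac{\mathbb E_{s\in Z}(\operatorname{fix}(s_k)-1)^2}{(M-1)^2}.\tag{2}$$

*In particular, the left side is at most:*

*(i) $3M/(M-1)^2$ for any one or two tasks;*

*(ii) $1/(M-1)$ for any set of tasks whose components are cyclic shifts;*

*(iii) $\frac12+(M-1)^{-2}$ for a set of at least $(M!)^{K/2}$ tasks with correspondence coverage, when $M$ is even.*

**Remark 3.** By Markov's inequality, two tasks reach average risk $\frac12$ with probability $O(1/M)$. Together with Corollary 1, this gives the threshold three. It also shows that, with full matrices and Gaussian initialization, coverage is neither necessary nor sufficient. There is no conflict with Anonymous (2027), whose parameterization removes the ambiguity before training.

**Theorem 3 (The unrestricted layer).** *There is a constant $C_4$ with the following property. Fix $m\ge(\epsilon\delta)^{-C_4}$ and let $M$ be sufficiently large in terms of $m,\epsilon,\delta,K,H$. Then there are deterministic hyperparameters with*

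$$\kappa^{-1},\ \sigma^{-1},\ \eta^{-1},\ L,\ B,\ N\le M^{C_4}$$

*for which the unrestricted layer, trained from Gaussian initialization on $m$ independent uniform tasks, satisfies $\max_g\mathcal R_L(\Psi_N;g)\le\epsilon$ with probability at least $1-\delta$.*

**Remark 4.** Theorem 3 uses a polynomially small $\kappa$, so the softmax stays nearly linear, and it stops at a prescribed time. It does not locate the exact threshold for the unrestricted layer.

## 4 Conclusion

For block-structured softmax attention trained from a Gaussian start, three random tasks yield in-context generalization to all compositional bijections, while two tasks never do. The relevant properties of the training set are its symmetries and its spectral gap. Our positive results use polynomially long training prompts, with exponents depending on $K$ and $H$, and they do not assert that heads specialize. Training on prompts of nearly linear length and the exact threshold for the unrestricted layer remain open.

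## A Appendix

### A.1 Proof summary

The proof of Theorem 1 follows the distance from the subspace $\mathcal S=\{W_h,V_h\in\mathcal D\text{ for all }h\}$, on which all tasks have the same risk. In Phase I, the weights leave the origin while staying within about $\sigma^{1-\lambda}$ of $\mathcal S$. In Phase II, the flow on $\mathcal S$ fits the task. The main estimate is that the negative curvature along this flow, in all parameter directions, has time integral $O(\log Q)$. The nonlinear phase therefore amplifies the Phase I error only polynomially.

### A.2 Setup and notation

The constants $C,c>0$ may change from line to line. An unmarked norm is Euclidean or Frobenius. With infinitely many examples, the prediction on task $P$ is

$$F_\infty=\sum_h(V_hP+U_h)\,\phi\big((W_h+P^\top Y_h)x_q\big).\tag{3}$$

The components are independent and the scores are additive, so $\phi$ acts separately on each component $u\in\mathcal E_0$:

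$$\phi(u)=\frac{M^{3/2}}\kappa\Big(\pi-\frac{\mathbf 1}M\Big),\qquad \pi=\operatorname{softmax}\Big(\frac{\kappa u}{\sqrt M}\Big),\qquad D\phi(u)=M(\operatorname{diag}\pi-\pi\pi^\top).\tag{4}$$

In particular, $\phi(0)=0$ and $D\phi(0)=I$. Let $\mathcal L=\frac12\mathbb E_j\mathbb E\|F_\infty-P_jx_q\|^2$. Let $\Psi(t)$ interpolate the iterates linearly, with $\Psi(n\eta)=\Psi_n$.

**Lemma 1 (SGD is a perturbed gradient flow).** *Let $R,\bar t\ge1$ and $0<\nu<1$. Put $D_0=MR(\kappa+\kappa^{-1})$ and $D=D_0\bar t/\nu$. On the ball $\|\Psi\|\le R$, the first three derivatives of the prompt loss are at most $D_0^C$, for every prompt length including $\infty$.*

*If $L,\eta^{-1}\ge D^C$ and $B\ge D^C\log(1/\eta)$, then $|\mathcal R_L-\mathcal R_\infty|\le\nu$ on this ball. Moreover, with probability at least $1-\nu$,*

$$\|\dot\Psi+\nabla\mathcal L(\Psi)\|\le\nu$$

*for almost every $t\le\bar t$ before the path leaves the ball.*

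*Proof.* Each head defines an attention distribution on the $M^K$ possible inputs. The loss and its derivatives are polynomials of bounded degree in $\Psi$, $\kappa^{\pm1}$ and the moments of these distributions. This gives the derivative bounds.

Let $\varsigma$ be the largest relative error among the empirical input frequencies, so $\mathbb E\varsigma^2\le M^{2K}/L$. Whatever the scores, the finite and infinite attention distributions differ by at most $C\varsigma$ in total variation. The risks and the expected gradients therefore differ by at most $D_0^CL^{-1/2}$.

Hoeffding's inequality and a union bound over coordinates and steps make every minibatch error at most $\nu/3$. Interpolation changes the gradient by at most $\eta D_0^C$. ∎

Sections A.3–A.5 concern the block-structured layer. There we work on the event of Lemma 1 with

$$\nu=\sigma^2,\qquad R=Q^C,\qquad \bar t=\log(1/\sigma)+\sigma^{-(1-\lambda)/2}.$$

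The estimates below keep the path inside the ball.

### A.3 Phase I: alignment and handoff

Write $\Psi=\Psi^\parallel+\Psi^\perp$, where $\Psi^\parallel$ is the projection onto $\mathcal S$. Its matrices are $\sum_kw_{hk}\Pi_k$ and $\sum_kv_{hk}\Pi_k$.

**Lemma 2 (Invariance).** *For any training tasks, $\nabla\mathcal L$ maps $\mathcal S$ into $\mathcal S$.*

*Proof.* The loss of the identity task is unchanged when all matrices are conjugated by the same $P_g$. At a point of $\mathcal S$, each block of its gradient therefore commutes with every $P_g$, and so belongs to $\mathcal D$. The loss of task $P$ is the loss of the identity task at $(W_h,P^\top V_hP)_h$. It consequently has the same gradient on $\mathcal S$. ∎

**Proposition 1 (Handoff).** *Except with probability $\delta/2+K2^{-H}$ over the initialization, or $\delta/2$ in the mirrored case, there is a time $t_1$ with $0\le\log(1/\sigma)-t_1\le C\log Q$ at which:*

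1. *$\kappa\|\Psi\|\le1/(10H)$;*
2. *each component $k$ has a head $h$ with $w_{hk},v_{hk}\ge Q^{-C}$;*
3. *$\|\Psi^\perp\|\le Q^C\sigma^{1-\lambda}$.*

*The constants $C$ do not depend on $C_1,C_2,C_3$.*

*Proof.* Expanding (3) at zero gives $-\nabla\mathcal L(\Psi)=\mathcal A\Psi+\mathcal N(\Psi)$. On each head,

$$\mathcal A(W,V)=\big(\Phi^*(V)^\top,\ \Phi(W)^\top\big).$$

Also $\mathcal N(0)=0$ and $\|D\mathcal N(\Psi)\|\le J\|\Psi\|$ on the unit ball, with $J=M^C$. On $\mathcal S$, the map $\mathcal A$ exchanges $w_{hk}$ and $v_{hk}$. It preserves $\mathcal S^\perp$ and has norm $\lambda$ there.

The initial averages $(w_{hk}+v_{hk})/2$ are centered Gaussians of variance $\sigma^2/(2M-2)$. For $R_0=Q^C$, outside the stated failure probability, $\|\Psi(0)\|\le\sigma R_0$ and each component has a head whose average is at least $\sigma/R_0$.

Choose $\rho=Q^{-C}$ with $\rho\le(16JR_0^2)^{-1}$ and $2\kappa\rho\le1/(10H)$. Define $t_1$ by $\sigma R_0e^{t_1}=\rho$. We have

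$$\tfrac d{dt}\|\Psi\|\le(1+J\|\Psi\|)\|\Psi\|+\nu .$$

A continuity argument gives $\|\Psi(t)\|\le2\rho e^{t-t_1}$ for $t\le t_1$, which proves claim 1.

Duhamel's formula now gives $\|\Psi(t_1)-e^{t_1\mathcal A}\Psi(0)\|\le4J\rho^2+\sigma$. For the selected heads,

$$w_{hk}(t_1),\ v_{hk}(t_1)\ge\rho/R_0^2-\sigma R_0-4J\rho^2-\sigma\ge\rho/(2R_0^2).$$

This proves claim 2.

By Lemma 2, $\mathcal N(\Psi)^\perp=(\mathcal N(\Psi)-\mathcal N(\Psi^\parallel))^\perp$. Hence

$$\tfrac d{dt}\|\Psi^\perp\|\le(\lambda+J\|\Psi\|)\|\Psi^\perp\|+\nu .$$

It follows that $\|\Psi^\perp(t_1)\|\le2\sigma R_0e^{\lambda t_1}+2\nu e^{t_1}\le4R_0\sigma^{1-\lambda}$. ∎

### A.4 Phase II: nonlinear dynamics and curvature

Let $\bar\Psi(t)\in\mathcal S$, for $t\ge t_1$, be the exact gradient flow started at $\Psi^\parallel(t_1)$. By (4),

$$\phi(w\mu_i)=\kappa^{-1}b(\kappa w)\mu_i,\qquad b(z)=\frac{M(e^z-1)}{e^z+M-1},\qquad b'(z)=\frac{M^2e^z}{(e^z+M-1)^2}.$$

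For the coordinates of $\bar\Psi$, put

$$z_{hk}=\kappa w_{hk},\qquad \alpha_{hk}=\kappa v_{hk},\qquad r_k=1-\kappa^{-2}\sum_h\alpha_{hk}b(z_{hk}).$$

On every task, $F_\infty-Px_q=-P(r_kx_q^k)_k$. Therefore

$$\mathcal R_\infty(\bar\Psi;g)=\frac1K\sum_kr_k^2,\qquad \dot\alpha_{hk}=r_kb(z_{hk}),\qquad \dot z_{hk}=r_k\alpha_{hk}b'(z_{hk}).\tag{5}$$

Define

$$a(t)=\sum_{h,k}r_k\big(1+b'(z_{hk})+|\alpha_{hk}|\,b'(z_{hk})\big).$$

**Lemma 3 (Reduced dynamics).** *Each $r_k$ is positive and nonincreasing. Moreover,*

$$|\alpha_{hk}|,|z_{hk}|\le C\log Q,\qquad |b(z_{hk})|\le4\kappa^2,\qquad \int_{t_1}^\infty a(t)\,dt\le C\log Q .$$

*Proof.* Fix $k$ and omit the indices. For each head, $f=\alpha b(z)$ satisfies

$$\dot f=r\big(b^2+\alpha^2b'^2\big).\tag{6}$$

Thus $\dot r$ is a nonpositive multiple of $r$. Since $|f(t_1)|\le1/(50H)$, the residual $r$ starts positive and stays positive. Each $f$ is nondecreasing, and

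$$-1/50\le f\le2\kappa^2\le2M.\tag{7}$$

*Bounds on the coordinates.* The quantity $\alpha^2-2\Omega(z)$ is conserved, where

$$\Omega(z)=\int_0^z\frac b{b'}=\frac{e^z-1-z}M+\frac{M-1}M(e^{-z}-1+z).$$

Its absolute value is at most $1/50$.

If $|z|\le1$, then $|\alpha|,|b|\le2$ and $b'\le3$. If $|z|\ge1$, then $\Omega\ge1/e$, so $|\alpha|\ge\frac12$, and also $|b|\ge\frac12$. In that case (7) forces $\alpha$ to have the sign of $z$, and it gives $|b|\le4\kappa^2$ and $|\alpha|\le4M$. Conservation then yields $|z|\le C\log M$.

If $e^z\ge M+1$, then $b\ge M/2$, so $\alpha\le4$ and $\Omega\le9$. Hence $e^z\le20M$ at all times.

*The integral of $r$.* The head selected in Proposition 1 keeps $\alpha,z>0$. Since $1\le e^z\le20M$, it has $b'\ge21^{-2}$. By (6), $\dot f\ge2rb'f\ge crf$. For this head, $f$ starts above $Q^{-C}$ and stays below $2M$. Thus $\int r\,dt\le C\log Q$.

For every head, $b\ge-2$ now gives $\alpha\ge-C\log Q$. If $\alpha>2$, then $z>1$ and $\alpha^2\le2\Omega+1\le C\log M$.

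*The integral of $a$.* The two cases for $|z|$ give

$$r(1+b'+|\alpha|b')\le4r+3|\dot z| .$$

Unless the head rests at the origin, $f$ is strictly increasing, so $\alpha$ vanishes at most once. Hence $\dot z$ changes sign at most once, and $\int|\dot z|\,dt\le C\log M$. ∎

**Lemma 4 (Curvature in all directions).** *$\nabla^2\mathcal L(\bar\Psi(t))\succeq-Ca(t)I$.*

*Proof.* Fix a task $P$ and a direction $\Delta$, and write $x=x_q$. The second derivative of the loss is

$$\mathbb E\|DF_\infty[\Delta]\|^2+\mathbb E\big\langle F_\infty-Px,\ D^2F_\infty[\Delta,\Delta]\big\rangle .$$

The first term is nonnegative. Head $h$ contributes

$$2\,\Delta V_hP\,D\phi\,\Delta W_hx+V_hP\,D^2\phi[\Delta W_hx,\Delta W_hx]$$

to $D^2F_\infty$. At the point $w\mu_i$, put $p=\pi_i$, so that $Mp(1-p)\le b'$.

*Mixed term.* Let $X=P^\top\Delta V_h^\top P$ and $D_l=D\phi(w_{hl}x^l)$. This term contributes

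$$-2\sum_{k,l}r_k\,\mathbb E\big\langle X^{lk}x^k,\ D_l(\Delta W_hx)^l\big\rangle .$$

The eigenvalues of $D_l$ are $b'(z_{hl})$ and $M(1-p)/(M-1)\le2$. For $l=k$, Cauchy–Schwarz bounds the expectation by $(2+b'(z_{hk}))\|\Delta\|^2$.

For $l\ne k$, the vector $x^k$ is centered and independent of the other components. The expectation thus equals $\langle X^{lk},(\mathbb ED_l)\Delta W_h^{lk}\rangle$. The matrix $\mathbb ED_l$ commutes with $S_M$, so it is a nonnegative scalar. Its trace is $M(1-\|\pi\|^2)\le M-1$, so the scalar is at most one. The expectation is therefore at most $\|\Delta\|^2$ in absolute value.

*Attention term.* For $u\in\mathcal E_0$, equation (4) gives

$$\mu_i^\top D^2\phi(w\mu_i)[u,u]=\kappa Mp\,\big[(u_i-\mathbb E_\pi u)^2-\operatorname{Var}_\pi u\big].$$

Both terms in brackets lie between $0$ and $\mathbb E_\pi(u-u_i)^2\le2(1-p)\|u\|^2$. The expression is thus at most $2\kappa b'\|u\|^2$ in absolute value. Multiplying by $r_k|v_{hk}|$ and averaging over $x$ gives at most $2r_k|\alpha_{hk}|b'(z_{hk})\|\Delta\|^2$. Summing the bounds proves the lemma. ∎

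### A.5 Proof of Theorem 1

Let $e(t)=\|\Psi(t)-\bar\Psi(t)\|$. While $e\le1$, Lemmas 1 and 4 give

$$\dot e\le\big(Ca(t)+Q^Ce\big)e+\nu .$$

As long as $Q^C\int_{t_1}^te\le1$, Grönwall's inequality, Proposition 1 and Lemma 3 imply

$$e(t)\le Q^C\big(e(t_1)+\nu\bar t\big)\le Q^C\sigma^{1-\lambda}.\tag{8}$$

We have $\bar t-t_1\le C\log Q+\sigma^{-(1-\lambda)/2}$. For large $C_2$, the integral condition therefore cannot fail before $\bar t$. This proves (8) throughout, and hence (ii).

Since $r_k$ is nonincreasing, $r_k(t)\le C\log Q/(t-t_1)$. For large $C_1$, this is at most $\epsilon/10$ in the stated window. By Lemma 1, the risk is $Q^C$-Lipschitz at every prompt length. Equations (5) and (8), with $|\mathcal R_L-\mathcal R_\infty|\le\nu$, now prove (i).

For (iii), fix a query and a head of $\bar\Psi$. Let $\omega(x)$ be its exponential attention weight, normalized to have mean one. For $\kappa=M^{1/4}$, Lemma 3 gives

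$$\mathbb E\omega^2=\prod_k\Big(1+\frac{M-1}{M^2}b(z_{hk})^2\Big)\le17^K .$$

We use the standard importance sampling estimate (Agapiou et al., 2017). The attended label $\hat y=\sum_\ell\omega_\ell y_\ell/\sum_\ell\omega_\ell$ satisfies

$$\hat y-\mathbb E[\omega y]=\Big(\frac1{L'}\sum_\ell\omega_\ell y_\ell-\mathbb E[\omega y]\Big)+\hat y\Big(1-\frac1{L'}\sum_\ell\omega_\ell\Big).$$

Its mean squared error is thus at most $4d\cdot17^K/L'$. Also $\|(M/\kappa)V_h\|_{\rm op}\le C\sqrt M\log Q$. Hence

$$\mathcal R_{L'}(\bar\Psi;g)\le2\mathcal R_\infty(\bar\Psi;g)+CM\log^2(Q)/L' .$$

Applying (8) completes the proof. ∎

### A.6 Proof of Corollary 1

Fix $m\ge2$. Let $S_1,\dots,S_m$ be independent uniform $M\times M$ permutation matrices. Let $u_1,\dots,u_m$ be the generators of the free group in its regular representation. We use three known results, as $M\to\infty$.

- **(F1)** The norm of $\sum_jS_j$ on $\mathbf 1^\perp$, and the norm of $X\mapsto\sum_jS_jXS_j^\top$ on $\{I,\mathbf 1\mathbf 1^\top\}^\perp$, converge in probability to $\|\sum_ju_j\|_{\rm op}$ (Bordenave & Collins, 2019, Theorems 3 and 5).
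- **(F2)** For deterministic matrices $a_j$ of size at most $M$, we have $\|\sum_ja_j\otimes S_j|_{\mathbf 1^\perp}\|_{\rm op}\le(1+o(1))\|\sum_ja_j\otimes u_j\|_{\rm op}$ with probability $1-o(1)$, uniformly in the $a_j$ (Bordenave & Collins, 2023, Corollary 1.5).
- **(F3)** For unitary $a_j$, we have $\|\sum_ja_j\otimes u_j\|_{\rm op}=\|\sum_ju_j\|_{\rm op}=2\sqrt{m-1}$ (Fell's absorption principle; Akemann & Ostrand, 1976).

The map $\Phi$ acts separately on each block $X^{kl}$. If $X\perp\mathcal D$, its diagonal blocks are traceless operators on $\mathcal E_0$, and (F1) applies to them. For $k\ne l$, condition on the permutations of component $k$ and apply (F2) to those of component $l$. By (F3), $\lambda\le2\sqrt{m-1}/m+o(1)$ with probability $1-o(1)$. Take $m=3$. ∎

### A.7 Proof of Theorem 2

For $s\in Z$, put $S=P_s$. The matrix $S'=P_jSP_j^\top$ does not depend on $j$. Define the orthogonal change of parameters

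$$\Psi^s=(W_hS,\ S'^\top V_h,\ Y_hS,\ S'^\top U_h)_h .$$

With the examples held fixed, $F(\Psi^s;x_q)=S'^\top F(\Psi;Sx_q)$. Since $S'P_j=P_jS$, the training loss of $\Psi^s$ at $x_q$ equals that of $\Psi$ at $Sx_q$.

The query is uniform and independent of the examples, and the initialization is invariant under this change. By induction on the steps, $\Psi_N^s$ and $\Psi_N$ have the same law.

Consider functions of a uniform test task $P$ and its prompt, with inner product $d^{-1}\mathbb E\langle\cdot,\cdot\rangle$. The functions $\tau_s=S'PS^\top x_q$ are unit vectors. Substituting $Sx_q$ for the query gives

$$\overline{\mathcal R}_{L'}(\Psi^s)=\|F(\Psi)-\tau_s\|^2\ge1-\langle\hat F,\tau_s\rangle^2,$$

where $\hat F$ is a unit vector of which $F(\Psi)$ is a multiple.

Averaging the conjugates of an operator $X$ on $\mathcal E_0$ over $S_M$ gives $\frac{\operatorname{tr}X}{M-1}I$. A permutation has trace $\operatorname{fix}-1$ on $\mathcal E_0$. Hence

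$$\langle\tau_s,\tau_{\tilde s}\rangle=\frac1K\sum_k\frac{(\operatorname{fix}(s_k^{-1}\tilde s_k)-1)^2}{(M-1)^2}.$$

This Gram matrix has nonnegative entries, and every row has average $\varrho(Z)$. Its largest eigenvalue is therefore $|Z|\varrho(Z)$, so $\mathbb E_s\langle\hat F,\tau_s\rangle^2\le\varrho(Z)$. Averaging over training proves (2).

*(i)* In each component, take the centralizer of the single ratio. It is a product of one factor for each of the $n$ distinct cycle lengths. The factor for length $i$ is transitive on the union of the $i$-cycles, and it has at most $i+1$ orbits on ordered pairs. By Burnside's lemma, its number of fixed points has mean $1$ and variance at most $i$. The distinct lengths sum to at most $M$, so $n^2\le2M$. Thus $\mathbb E(\operatorname{fix}-1)^2\le M+(n-1)^2\le3M$.

*(ii)* Take the cyclic group in each component. It has $\mathbb E(\operatorname{fix}-1)^2=M-1$.

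*(iii)* Train on all tasks whose components commute with a given involution $\iota$ without fixed points. There are $(2^{M/2}(M/2)!)^K\ge(M!)^{K/2}$ such tasks. The centralizer of $\iota$ is transitive, so they cover every correspondence. Take $Z=\{1,\iota\}^K$. ∎

### A.8 Proof of Theorem 3

Put $\beta=3/\sqrt m$ and $Q_0=1/(\epsilon\delta)$. By taking $C_4$ large, we may assume $\beta\le Q_0^{-C}$ for any required $C$. In particular, $\beta\le1/20$. Limits are taken as $M\to\infty$.

In this section, inner products and gradients use $\langle X,X'\rangle=\operatorname{tr}(X^\top X')/(M-1)$, with norm $|\cdot|$. Let $\|\Psi\|_\infty$ be the largest operator norm among the matrices of $\Psi$.

#### A.8.1 The nearly linear regime

Define

$$G_P(\Psi)=\sum_h(V_hP+U_h)(W_h+P^\top Y_h),\qquad \mathcal L_4=\tfrac12\mathbb E_j|G_{P_j}|^2 .$$

Set $t_0=C'\log M$ with $C'$ large, $t_1=2t_0$ and $\nu=e^{-4t_0}$. By (4), $\|D^2\phi\|\le\kappa M^C$. Choose $\kappa=\nu M^{-C}$, and apply Lemma 1 with $R=M$ and $\bar t=3t_0$. The resulting $L,B,\eta^{-1}$ are polynomial in $M$.

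Inside the ball, $\mathcal R_L(\Psi;g)=K^{-1}|G_{P_g}-P_g|^2+o(1)$. With probability $1-o(1)$,

$$\dot\Psi=\mathcal A\Psi-\nabla\mathcal L_4(\Psi)+e(t),\qquad \|e(t)\|\le2\nu .\tag{9}$$

The bounds below give $|\Psi|\le C$, so the path stays in the ball.

Put $\bar P=\mathbb E_jP_j$ and $\Theta(X)=\mathbb E_jP_jX^\top P_j$. The self-adjoint operator $\mathcal A=\mathcal A_0+\mathcal A_1$ acts on each head by

$$\begin{aligned}\mathcal A_0(W,V,Y,U)&=\big(\Phi^*(V)^\top,\ \Phi(W)^\top,\ \Theta(U),\ \Theta(Y)\big),\\ \mathcal A_1(W,V,Y,U)&=\big(U^\top\bar P,\ \bar PY^\top,\ V^\top\bar P,\ \bar PW^\top\big).\end{aligned}$$

#### A.8.2 The spectrum at the origin

**Lemma 5.** *With probability $1-o(1)$, we have $\|\bar P\|_{\rm op}\le\beta$, $\lambda\le\beta$ and $\|\Theta\|_{\rm op}\le\frac14$.*

*Proof.* Facts (F1)–(F3) cover everything except $\Theta$ on a diagonal block. On such a block, $\Theta$ is an average of orthogonal involutions, and

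$$\operatorname{tr}\Theta^{2n}=\mathbb E_{j_1,\dots,j_{2n}}(\operatorname{fix}w-1)(\operatorname{fix}\tilde w-1).$$

Here $w=P_{j_1}P_{j_2}^{-1}\cdots P_{j_{2n}}^{-1}$, and $\tilde w$ has the same indices with opposite exponents. Take $n=\lceil3\log M/\log(m/9)\rceil$.

Cancel cyclically adjacent equal indices, which reduces both words at once. Call the sequence *bad* if the remaining cyclic index sequence is empty, or is invariant under a reflection or a nonidentity rotation. There are at most $9^n$ cancellation patterns and $4n$ symmetries, and each choice leaves at most $n+1$ free indices. The bad fraction is thus at most $4nm(9/m)^n$.

For any other sequence, neither word is a proper power, and $\tilde w$ is not conjugate to $w^{\pm1}$. Trace the two reduced words from independent uniform points, exposing permutation values as needed. Call a newly exposed value, or the second starting point, a *coincidence* if it is a vertex already seen. Three coincidences have probability $O(n^6/M^3)$.

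In the traced graph, the number of edges minus the number of vertices equals the number of coincidences minus two. If both paths close, the graph has minimum degree at least two. With at most two coincidences, it must then be a disjoint union of cycles. The properties of the words force the two paths to be disjoint simple cycles, which has probability $M^{-2}(1+O(n^2/M))$.

Hence $\mathbb E[\operatorname{fix}w\operatorname{fix}\tilde w]=1+O(n^6/M)$. The same argument for one word gives $\mathbb E\operatorname{fix}w=1+O(n^4/M)$, and likewise for $\tilde w$. Therefore

$$\mathbb E\operatorname{tr}\Theta^{2n}\le4nmM^2(9/m)^n+O(n^6/M)=M^{-1+o(1)}.$$

By Markov's inequality, the norm on this block is at most $M^{-1/(4n)}=(9/m)^{1/12}+o(1)<\frac14$ with probability $1-o(1)$. ∎

Let $\xi_{hk}$ be the parameter with $W_h=V_h=\Pi_k$ and all other matrices zero. These $HK$ vectors have eigenvalue $1$ for $\mathcal A_0$, and its other eigenvalues are at most $\frac14$. In both $|\cdot|$ and $\|\cdot\|_\infty$, the operators $\mathcal A_0$ and $\mathcal A_1$ have norms at most $1$ and $\beta$.

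The operator $\mathcal A$ preserves the parameters of head $h$ supported on the $(k,k)$ blocks. Since $\langle\xi_{hk},\mathcal A\xi_{hk}\rangle=|\xi_{hk}|^2$, it has an eigenvalue $\Lambda_k\in[1,1+\beta]$ there. By Weyl's inequality, all eigenvalues other than these $HK$ are at most $\frac13$. Let $\zeta_{hk}$ be the projection of $\xi_{hk}$ onto the corresponding leading eigenvector. Then $|\xi_{hk}-\zeta_{hk}|\le C\beta$.

**Lemma 6 (Synchronization across components).** *There is a deterministic $\Lambda$ such that $|\Lambda_k-\Lambda|\le CM^{-1/15}$ for all $k$, with probability $1-o(1)$.*

*Proof.* On the event of Lemma 5,

$$\psi_k(s):=\langle\xi_{hk},e^{s\mathcal A}\xi_{hk}\rangle=|\zeta_{hk}|^2e^{\Lambda_ks}+O(e^{s/3}).$$

Each matrix in $\mathcal A^i\xi_{hk}$ is a combination of permutation words of length at most $2i$, with total weight at most $2^i$. Composing one permutation with a transposition changes the trace of such a word by at most $4i$. It therefore changes $\psi_k(s)$ by at most $Cse^{2s}/M$. Exposing the $mM$ permutation values one at a time gives $\operatorname{Var}\psi_k(s)\le Cms^2e^{4s}/M$.

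Take $s=\frac1{10}\log M$. With probability $1-o(1)$, both $\psi_k(s)$ and $\psi_k(s+1)$ are within $M^{-1/4}$ of their means. These means do not depend on $k$. The claim follows with $\Lambda=\log(\mathbb E\psi_k(s+1)/\mathbb E\psi_k(s))$. ∎

#### A.8.3 A dimension-free stability estimate

The next inequality, of weak–strong type, requires an operator norm bound on only one of the two points.

**Lemma 7.** *For all $\bar\Psi$ and $\Delta$,*

$$\big\langle\Delta,\nabla\mathcal L_4(\bar\Psi+\Delta)-\nabla\mathcal L_4(\bar\Psi)\big\rangle\ge-C\|\bar\Psi\|_\infty^2|\Delta|^2 .$$

*Proof.* Expand $G_{P_j}(\bar\Psi+\Delta)=G_0+G_1+G_2$ by degree in $\Delta$. The left side equals

$$\mathbb E_j\big[2\langle G_0,G_2\rangle+|G_1|^2+3\langle G_1,G_2\rangle+2|G_2|^2\big]\ge\mathbb E_j\big[2\langle G_0,G_2\rangle-\tfrac18|G_1|^2\big].$$

By Hölder's inequality, both remaining terms are at most $C\|\bar\Psi\|_\infty^2|\Delta|^2$ in absolute value. ∎

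For a reference path $\bar\Psi$, put $\Delta=\Psi-\bar\Psi$. Define its defect by $\mathfrak d=|\dot{\bar\Psi}-\mathcal A\bar\Psi+\nabla\mathcal L_4(\bar\Psi)|+2\nu$. Lemma 7 and (9) give

$$\tfrac d{dt}|\Delta|\le\big(1+\beta+C\|\bar\Psi\|_\infty^2\big)|\Delta|+\mathfrak d .\tag{10}$$

#### A.8.4 Escape and fitting

Choose $\sigma=\beta\sqrt{M-1}\,e^{-\Lambda t_1}\le\sqrt Me^{-2t_0}$. Let $c_{hk}$ be $e^{\Lambda_kt_1}$ times the coefficient of $\zeta_{hk}$ in $\Psi(0)$. Given the tasks, Lemma 6 shows that $c_{hk}$ is a centered Gaussian with standard deviation of order $\beta$. With probability at least $1-\delta/2-o(1)$,

$$c\delta\beta\le|c_{hk}|\le\bar c:=C\beta/\delta\quad\text{for all }h,k,\qquad |\Psi(0)|\le\sigma M .$$

*The interval $[0,t_0]$.* Since $\langle\Psi,\nabla\mathcal L_4\rangle\ge0$, we have $|\Psi(t)|\le M^2e^{-2t_0+(1+\beta)t}$. Also $|\nabla\mathcal L_4(\Psi)|\le M^C|\Psi|^3$. Duhamel's formula and the bound $\frac13$ on the nonleading eigenvalues give

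$$\Big|\Psi(t_0)-\sum_{h,k}c_{hk}e^{-\Lambda_kt_0}\zeta_{hk}\Big|\le M^Ce^{-5t_0/3}.\tag{11}$$

The exponent $C$ does not depend on $C'$.

*The interval $[t_0,t_1]$.* With $s=t_1-t$, use the reference path

$$\bar\Psi(t)=\sum_{h,k}c_{hk}\,e^{-2\Lambda_ks}e^{s\mathcal A}\xi_{hk}.$$

It ends in $\mathcal S$ and satisfies $\|\bar\Psi\|_\infty\le C\bar ce^{-0.9s}$. Moreover,

$$\dot{\bar\Psi}-\mathcal A\bar\Psi=2\sum_{h,k}c_{hk}\,e^{-2\Lambda_ks}(\Lambda_k-\mathcal A)e^{s\mathcal A}(\xi_{hk}-\zeta_{hk}).$$

Together with $|\nabla\mathcal L_4(\bar\Psi)|\le C\|\bar\Psi\|_\infty^3$, this gives $\mathfrak d\le C\bar c^2e^{-5s/3}$.

The leading part of $\bar\Psi(t_0)$ is the sum in (11), and the rest is $O(e^{-5t_0/3})$. For large $C'$, it follows that $e^{(1+\beta)t_0}|\Delta(t_0)|=o(1)$. By (10),

$$|\Delta(t)|\le C\bar c^2e^{-s},\qquad |\Psi(t)|\le Ce^{-0.9s}.\tag{12}$$

*After $t_1$.* Continue with $\bar\Psi=\sum c_{hk}(t)\xi_{hk}$, where

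$$c_{hk}(t_1)=c_{hk},\qquad \dot c_{hk}=(1-n_k)c_{hk},\qquad n_k=\sum_hc_{hk}^2 .$$

Then $G_P(\bar\Psi)=\sum_kn_k\Pi_kP$ for every task $P$. With $s=t-t_1$, the logistic equation for $n_k$ gives

$$\|\bar\Psi\|_\infty\le\min(1,\bar ce^s),\qquad 0\le1-n_k\le e^{-2s}/(c\delta\beta)^2 .$$

This path solves the $W$ and $V$ equations of the unperturbed flow exactly. The $Y$ and $U$ gradients along it contain the factor $\bar P$, so $\mathfrak d\le C\beta\bar ce^s$.

Stop at the first iterate whose time $t_2=t_1+s_2$ satisfies $e^{s_2}\ge CQ_0/\beta$. Then $1-n_k(t_2)\le\epsilon/10$ and $\int_{t_1}^{t_2}\|\bar\Psi\|_\infty^2\,dt\le C\log Q_0$. Since $\beta^{-\beta}\le2$, equations (10) and (12) give

$$|\Delta(t)|\le Q_0^C\beta(1+s_2)\le1\qquad(t_1\le t\le t_2).\tag{13}$$

#### A.8.5 Generalization to every task

It remains to bound the quadratic error $G_P(\Delta)$ uniformly in $P$. Let $\Sigma=\sum_h(V_hV_h^\top+U_hU_h^\top)$. Up to the perturbation in (9),

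$$\dot\Sigma=\tfrac12I-2\,\mathbb E_j\big(G_{P_j}-\tfrac12P_j\big)\big(G_{P_j}-\tfrac12P_j\big)^\top .$$

Including the perturbation, $\dot\Sigma\preceq I$. The moments $a_i=\operatorname{tr}\Sigma^i/(M-1)$ therefore satisfy $\dot a_2\le2a_1$ and $\dot a_3\le3a_2$. They are polynomially small at $t_0$, and $a_1\le|\Psi|^2$. By (12) and (13),

$$a_3(t_2)\le o(1)+6\int_{t_0}^{t_2}(t_2-t)\,|\Psi(t)|^2\,dt\le C(1+s_2)^2 .$$

The transposed argument gives the same bound for $\sum_h(W_h^\top W_h+Y_h^\top Y_h)$.

Let $|\cdot|_p$ denote the Schatten norm for the normalized trace. Every matrix $X$ of $\Delta(t_2)$ thus has $|X|_6^6\le C(1+s_2)^2$. By Hölder's inequality, for every orthogonal $P$,

$$|G_P(\Delta)|^2\le C\max_X|X|_4^4\le C\max_X|X|\,|X|_6^3\le C|\Delta|(1+s_2).$$

The terms of $G_P(\bar\Psi+\Delta)$ that are linear in $\Delta$ have norm at most $C|\Delta|$. Hence

$$\max_g\mathcal R_L(\Psi(t_2);g)\le3(\epsilon/10)^2+Q_0^C\beta(1+s_2)^2+o(1).$$

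Since $s_2\le C\log(Q_0/\beta)$ and $\beta=3/\sqrt m$, the right side is at most $\epsilon$ when $m\ge Q_0^{C_4}$ and $M$ is large. The total failure probability is $\delta/2+o(1)\le\delta$. ∎
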